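# The Minimax Missed Energy of Adaptive Subspace Sensing

Claude

*Autonomous unpublished manuscript*

*Abstract*—An adaptive sensor takes $m$ linear measurements of each vector in a stream from the unit ball of $\mathbb R^n$, and misses the energy outside the span of its measurement vectors. We determine how little energy a randomized sensor can miss in expectation over an unbounded horizon, up to absolute constants and for all $1\le d<m\le n/2$. For worst-case streams in an unknown $d$-dimensional subspace the optimum is $n\log\frac{m}{m-d}$. In contrast, Adaptive GROUSE misses $\Omega(nd/(m-d))$ when $d\ge12$. For arbitrary streams, which may react to past designs, we find the optimal excess over $1+\epsilon$ times the energy outside a fixed $d$-dimensional subspace, for every $\epsilon\in[0,1/2]$. This excess is finite even at $\epsilon=0$, where it has order $n^2\log(d+1)$ for $m=d+1$.

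## I. INTRODUCTION

A sensor that records only a few linear measurements of each vector benefits from aiming them at the subspace where the data lie. Ongie, Hong, Zhang and Balzano [1] built this idea into the GROUSE algorithm [2], [3]. They spend $d$ measurements on the current subspace estimate and the spare $m-d$ on random directions. Capturing more energy improves the estimate, which in turn captures more energy. They state a global convergence theorem for isotropic data lying exactly in a subspace, with time scale $nd/(m-d)$.

This work asks how far that feedback can be pushed by any design and any algorithm. We charge the sensor for the total energy it misses and prove matching upper and lower bounds for $d<m\le n/2$. There are two conclusions.

First, for data in a subspace, the factor $d/(m-d)$ can be lowered to $\log(1+d/(m-d))$ and no further. The improvement needs no statistical assumption.

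Second, the subspace assumption can be dropped as well. With one spare measurement, a sensor can capture as much expected energy as any fixed $d$-dimensional subspace, up to an additive term independent of the length of the stream. We determine the order of that term for bounded streams that may react to past designs.

### A. Related Work

Saad-Falcon, Ancelin and Romberg [4] study the design of [1] for $d=1$, $m=2$ and noisy i.i.d. Gaussian data. They obtain the minimax estimation rate and separate adaptive from non-adaptive sensing. Gonen et al. [5] treat entrywise sampling. These works measure the quality of a final estimate.

Our loss is the compression loss of online PCA [6], [7]. There the whole vector is revealed, $m=d$, and the regret grows as $\sqrt T$ with the horizon $T$. The closest work is bandit PCA, introduced by Kotłowski and Neu [8], which corresponds to $m=d=1$. Blanchard, Ostrovskii and Saha [9] showed that its minimax regret for rank-one gains is $\sqrt{nT}$ up to logarithms. We know of no earlier horizon-free bounds for measurement-only feedback with $m>d$.

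Giving an online algorithm more resources than its benchmark is a classical idea [10]. It replaces a ratio by its logarithm in randomized paging [11], and gives horizon-free regret in other online problems [12].

We borrow the log-determinant regularizer from [8] and the matrix entropy from [6]. The quadratic estimator in Lemma 2 is a weighted version of a standard one, also used in [9]. An adaptive adversary that hides a subspace appears in [9], and comparison with pure noise is used for PCA lower bounds in [13]. The main new ingredients are the measurement designs of Section V, the reduction in Lemma 3, and the source in Lemma 5.

## II. PROBLEM FORMULATION

Throughout, $1\le d<m\le n/2$ and $k=m-d$. The letters $C,c$ denote positive absolute constants, and $\asymp$ is equality up to such constants. We write $P_S$ for the orthogonal projection onto $S$ and $\|\cdot\|_*$ for the nuclear norm.

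At time $t$ a *source* chooses $x_t\in\mathbb R^n$. A *sensor* chooses $A_t\in\mathbb R^{m\times n}$, using private randomness and the history $\mathcal H_{t-1}=(A_i,y_i)_{i<t}$, and observes
$$y_t=A_tx_t .$$
Let $P_t$ project onto the row space of $A_t$. Only this space matters, so the rows can be orthonormalized to meet the energy constraint of [1]. The energy missed by the sensor, and by a fixed subspace $S$, is
$$M_T=\sum_{t\le T}\|(I-P_t)x_t\|^2,\qquad L_T(S)=\sum_{t\le T}\|(I-P_S)x_t\|^2 .$$

## III. ADAPTIVE SENSING SCHEMES

### A. Adaptive GROUSE

Let $U_t$ be an orthonormal basis of the current estimate. The Gaussian design of [1] is $A_t=[U_t,\,B_t]^T$ with $B_t=(I-U_tU_t^T)G_t$, where $G_t\in\mathbb R^{n\times k}$ has i.i.d. $\mathcal N(0,1/(n-d))$ entries. Put $p=U_tU_t^Tx_t$ and $r=B_tB_t^Tx_t$. The update, with the greedy step of [3], replaces the direction $p$ of the estimate by $p+r$ and keeps the directions orthogonal to $p$.

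### B. Proposed measurement design

We replace the subspace estimate by a matrix in
$$\mathcal W=\{W:0\preceq W\preceq I,\ \operatorname{tr}W=\mu\},\qquad d<\mu<m .$$
Given estimates $X_i$ of $x_ix_i^T$, set
$$W_t=\arg\max_{W\in\mathcal W}\Big\langle W,\sum_{i<t}X_i\Big\rangle-F(W).\tag{1}$$
Here $F=\lambda_1F_1+\lambda_2F_2+\lambda_3F_3$, where
$$F_1=-\log\det W,\quad F_2=\operatorname{tr}[(I-W)\log(I-W)],\quad F_3=-\log\det((1+\eta)I-W),$$
and $\lambda_1,\lambda_2>0$, $\lambda_3\ge0$, $0<\eta\le1/e$.

The sensor measures a random subset of the eigenvectors of $W_t$, favoring large eigenvalues. The remaining rows are dense random probes. Thus an uncertain sensor may explore with many more than $m-d$ rows. Section V specifies the sampling rules, estimates and parameters.

## IV. MAIN RESULTS

**Assumption 1.** Each $x_t$ has norm at most one. It may depend on the source's own randomness and on $(A_i,x_i)_{i<t}$, but not on the draw of $A_t$.

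A source is *oblivious* if it ignores the past designs as well.

**Definition 1.** For $0\le\epsilon\le1/2$, let
$$V_\epsilon=\inf_{\text{sensor}}\ \sup_{T,\ \dim S=d,\ \text{source}}\mathbb E\big[M_T-(1+\epsilon)L_T(S)\big].$$
Let $V_{\rm exact}$ be the same quantity with the sources restricted to $x_t\in S$. Put
$$\Lambda=n\log\frac m{m-d},\qquad \alpha=\epsilon+\frac{m-d}n .$$

Note that $nd/m\le\Lambda\le nd/k$ and $1/n\le\alpha\le1$. We begin with a baseline for the scheme of [1].

**Proposition 1.** *Let $d\ge12$ and let the $x_t$ be i.i.d. uniform on the unit sphere of $S$. From a uniformly random initial subspace, Adaptive GROUSE has $\sup_T\mathbb EM_T\ge c\,nd/(m-d)$.*

After scaling by $\sqrt d$, this stream satisfies the data assumption of [1]. The optimal sensor does better on every stream in $S$ when $d/(m-d)$ is large.

**Theorem 1.** *Under Assumption 1, for $1\le d<m\le n/2$,*
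$$V_{\rm exact}\asymp n\log\frac m{m-d}.$$
*The upper bound is attained by a sensor that does not know $d$. The lower bound holds for oblivious sources.*

At $m=d+1$, Adaptive GROUSE is therefore suboptimal by a factor of order at least $d/\log d$. Our main result removes the subspace assumption.

**Theorem 2.** *Under Assumption 1, for $1\le d<m\le n/2$ and $0\le\epsilon\le1/2$,*
$$V_\epsilon\asymp n\log\frac m{m-d}\cdot\Big(\frac d{m\alpha}+\log\frac e\alpha\Big).$$
*In particular,*
$$V_0\asymp\frac{n^2}{m-d}\log\frac m{m-d}\quad(m\le2d),\qquad V_0\asymp\frac{n^2d^2}{m^3}+\frac{nd}m\log\frac nm\quad(m\ge2d).$$

The lower bound for the term $d/(m\alpha)$ uses a source that reacts to past designs.

## V. PROOFS OF THE UPPER BOUNDS

### A. Tools

Every $q\in[0,1]^N$ is the vector of inclusion probabilities of a random set of size at most $\lceil\sum q_i\rceil$. To see this, lay intervals of lengths $q_i$ end to end and select those meeting a uniformly shifted copy of $\mathbb Z$. We call this *rounding* $q$.

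The first lemma is the usual analysis of the regularized leader (1).

**Lemma 1.** *Let $W^*=P_S+\gamma(I-P_S)$ with $\gamma=\frac{\mu-d}{n-d}$, and let $\Theta_t=(1+\eta)I-W_t$. Suppose each $X_t$ is a sum of symmetric matrices $X^{(1)}+X^{(2)}+X^{(3)}$ with $\|X^{(2)}\|_F\le\lambda_2$ and*
$$N_1:=\|W_t^{1/2}X^{(1)}W_t^{1/2}\|_F\le\frac{\lambda_1}2,\qquad N_3:=\|\Theta_t^{1/2}X^{(3)}\Theta_t^{1/2}\|_F\le\frac{\lambda_3}2 .$$
*Then $\sum_{t\le T}\langle W^*-W_t,X_t\rangle\le R+\sum_{t\le T}\chi_t$, where (with $0/0=0$)*
$$R=\lambda_1n\log\frac\mu{\mu-d}+\lambda_2d+\lambda_3d\log\frac2\eta,$$
$$\chi_t=\frac{N_1^2}{\lambda_1}+\frac{\operatorname{tr}[(I-W_t)(X^{(2)})^2]}{\lambda_2}+\frac{N_3^2}{\lambda_3}.$$

*Proof.* The slope of $F$ is infinite at the boundary, so $0\prec W_t\prec I$. Let $\Phi_t$ be the maximum in (1) and $D_F$ the Bregman divergence. Optimality of $W_t$ gives
$$\Phi_{t+1}-\Phi_t\le\langle W_t,X_t\rangle+\sum_{i=1}^3\Big[\langle W_{t+1}-W_t,X^{(i)}\rangle-\lambda_iD_{F_i}(W_{t+1},W_t)\Big].$$
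We maximize each bracket over $W_{t+1}$ in the domain of $F_i$. With $\Xi=W_t^{1/2}X^{(1)}W_t^{1/2}/\lambda_1$, the first is at most
$$\lambda_1\operatorname{tr}[-\log(I-\Xi)-\Xi]\le N_1^2/\lambda_1 .$$
The third is bounded in the same way. With $\Xi=X^{(2)}/\lambda_2$, the second is at most
$$\lambda_2\operatorname{tr}\big[e^{\log(I-W_t)-\Xi}-(I-W_t)(I-\Xi)\big]\le\lambda_2\operatorname{tr}[(I-W_t)\Xi^2].$$
Here we used the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ and $e^{-u}\le1-u+u^2$ for $|u|\le1$.

Now sum over $t$, using $\Phi_{T+1}\ge\langle W^*,\sum X_t\rangle-F(W^*)$ and $\Phi_1=-F(W_1)$, where $W_1=(\mu/n)I$. Since $(\mu-d)/n\le\gamma\le\mu/n$, the differences $F_i(W^*)-F_i(W_1)$ are at most $n\log\frac\mu{\mu-d}$, $(n-\mu)\log\frac n{n-d}\le d$, and $d\log\frac2\eta$, respectively. ∎

Lemma 1 needs bounded estimates. The following *probe* supplies them with little bias.

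**Lemma 2.** *Let $0\preceq\Gamma\preceq I$ be diagonal with $\operatorname{tr}\Gamma\le4D$, for an integer $D\ge1$. From $D$ random linear measurements of any $x$ with $\|x\|\le1$, one can compute a vector $z$ and a symmetric matrix $Z$ such that*
$$\|\mathbb Ez-x\|+\|\mathbb EZ-xx^T\|_*\le C\eta\|x\|^2 .$$
*Moreover, $Q:=\|\Gamma^{1/2}z\|^2+\|\Gamma^{1/2}Z\Gamma^{1/2}\|_F$ satisfies $Q\le C\log(1/\eta)$ always, and $\mathbb EQ^2\le C\|x\|^4$.*

*Proof.* Distribute the coordinates among $D$ bins, always adding to the bin of smallest $\Gamma$-trace. Each bin $b$ ends with trace $\tau_b\le5$. Let $x_b$ be the part of $x$ in bin $b$, and $I_b$ the coordinate projection.

Draw independent vectors $g_b$, supported on the bins, with density
$$\rho_b=\frac{1+g_b^T\Gamma g_b}{1+\tau_b}\ge\frac16$$
relative to the standard Gaussian. Measure $y_b=g_b^Tx$ and put $u_b=y_bg_b/\rho_b$ and $Y=\sum y_b^2$. If $Y\le16\log(1/\eta)$, set
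$$z=\sum_bu_b,\qquad Z=\sum_{b\ne b'}u_bu_{b'}^T+\sum_b\frac{y_b^2}{2\rho_b}(g_bg_b^T-I_b).\tag{2}$$
Otherwise set both to zero. We have $\|\Gamma^{1/2}u_b\|^2\le9y_b^2$ and $\|\Gamma^{1/2}(g_bg_b^T-I_b)\Gamma^{1/2}\|_F\le30\rho_b$. Hence $Q\le33Y$, which with the truncation gives the uniform bound.

Let $\sigma=\|x\|^2>0$ and $\xi_b=y_b/\|x_b\|$, ignoring bins with $x_b=0$. The Gaussian mean of $\rho_b^2$ is at most 3, so Cauchy–Schwarz gives $\mathbb Ee^{\xi_b^2/8}\le3$. By convexity, $\mathbb Ee^{Y/(8\sigma)}\le3$. Therefore $\mathbb EQ^2\le C\sigma^2$, and truncation has probability at most $3\eta^{2/\sigma}\le3\eta^2\sigma^2$.

For the bias, let $f$ be a bounded function of $(y_b)_b$ and put $v_b=\xi_b^2x_b/\rho_b$. The factor $1/\rho_b$ restores the Gaussian law of $g_b$, under which we can integrate out the component orthogonal to $x_b$. This gives
$$\mathbb E[fu_b]=\mathbb E[fv_b],\qquad \mathbb E[fu_bu_{b'}^T]=\mathbb E[fv_bv_{b'}^T]\quad(b\ne b'),$$
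$$\mathbb E\Big[f\frac{y_b^2}{2\rho_b}(g_bg_b^T-I_b)\Big]=\mathbb E\Big[f\frac{\xi_b^2(\xi_b^2-1)}{2\rho_b}\Big]x_bx_b^T .$$
Taking $f=1$ shows that (2) is unbiased before truncation. Now let $f$ indicate truncation. The $v_b$ are orthogonal, so $\|\sum_{b\ne b'}v_bv_{b'}^T\|_*\le2\sum\|v_b\|^2$. The two biases are thus at most
$$\mathbb E\Big[f\Big\|\sum_b v_b\Big\|\Big]\quad\text{and}\quad C\,\mathbb E\Big[f\sum_b(1+\xi_b^4)\|x_b\|^2\Big].$$
Both are at most $C\sqrt{\mathbb Ef}\le C\eta\sigma$ by Cauchy–Schwarz. ∎

Below we describe one round in an eigenbasis of $W_t=\operatorname{diag}(w_i)$. Expectations within a round are conditional on the past and on $x=x_t$. We write $\ell=x^T(I-W_t)x$.

### B. A design for every $m>d$

Take $\mu=m-\frac12$, $\lambda_1=\lambda_2=C_1/\eta$ with $C_1$ a large constant, and $\lambda_3=0$.

*Sampling.* Call $i$ *strong* if $w_i\ge7/8$, and *weak* otherwise. Define
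$$\omega=\sum_{i\text{ weak}}w_i,\qquad\tau=\sum_{w_i<\eta}w_i,\qquad D=\lfloor\tau/4\rfloor+1,\qquad m_0=m-D+1 .$$
Let $B$ be the set of all weak indices if $\omega\le4$, and $B=\{i:w_i<\eta\}$ otherwise. Let $H$ be its complement. In both cases $\Gamma=\operatorname{diag}(w_i)_{i\in B}$ has trace at most $4D$.

The *items* are the indices with $w_i\ge\eta$, which get probability $p_i=w_i$, and an extra item $0$ with $p_0=1/4$. Then
$$\sum p_i=m-\tfrac14-\tau\le m_0-\tfrac14-\tfrac34\tau .\tag{3}$$
We claim there is a random set $J$ of at most $m_0$ items, with these inclusion probabilities, such that
$$p_{ij}:=\mathbb P(i,j\in J)\ge p_ip_j/72\qquad(i,j\in H\cup\{0\}).\tag{4}$$
Only $i\ne j$ needs checking. If $\omega\le4$, round $p$. Then $p_{ij}\ge p_i+p_j-1\ge1/8$.

If $\omega>4$, obtain $q$ and $q'$ from $p$ by multiplying the probabilities of the weak indices by $1-2/\omega$ and $1+1/(4\omega)$, respectively. Item $0$ is unchanged. All entries remain in $[0,1]$, and $p=\frac19q+\frac89q'$. By (3),
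$$\sum q_i'\le m_0,\qquad \sum q_i=\sum p_i-2+2\tau/\omega\le m_0-2 .$$
With probability $8/9$, round $q'$. Otherwise, split the items into two groups by fair coins and round $q$ independently in each group. In either case $|J|\le m_0$. Also $p_{ij}\ge q_iq_j/18$, which proves (4).

*Measurement.* Measure $x_i$ for $i\in J\setminus\{0\}$. If $0\in J$, also apply Lemma 2 to $x_B$ with fresh randomness. This uses at most $m$ rows, and
$$\mathbb E\|(I-P_t)x\|^2\le\sum_{w_i\ge\eta}(1-w_i)x_i^2+\sum_{w_i<\eta}x_i^2\le\frac{\ell}{1-\eta}.\tag{5}$$

*Estimation.* For $i,j\in H$, define the blocks of the symmetric matrix $X=X_t$ by
$$X_{ij}=\frac{\mathbf 1\{i,j\in J\}}{p_{ij}}x_ix_j,\quad X_{iB}=\frac{\mathbf 1\{0,i\in J\}}{p_{0i}}x_iz^T,\quad X_{BB}=\frac{\mathbf 1\{0\in J\}}{p_0}Z .$$
The weak part of $x$ has squared norm at most $8\ell$. Lemma 2 therefore gives $\|\mathbb EX-xx^T\|_*\le C\eta\ell$.

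Let $X^{(2)}$ be the strong-by-strong block of $X$, and let $X^{(1)}=X-X^{(2)}$. By (4), $|X^{(2)}_{ij}|\le C|x_ix_j|$. Hence $\|X^{(2)}\|_F\le C$ and $\operatorname{tr}[(I-W_t)(X^{(2)})^2]\le C\ell$.

Every entry of $X^{(1)}$ involves a weak index, and $w_i\ge\eta$ on $H$. So (4) also gives
$$N_1^2\le C(\eta^{-2}+\eta^{-1}Q+Q^2)\le C\eta^{-2},\qquad \mathbb EN_1^2\le C(\ell+\mathbb EQ+\mathbb EQ^2)\le C\ell .$$
Thus Lemma 1 applies, with $\mathbb E\chi_t\le C\eta\ell$. Since $\log\frac\mu{\mu-d}\le2\log\frac mk$ and $d\le\Lambda$, we have $R\le C\Lambda/\eta$.

*Summation.* The operator norm of $W^*-W_t$ is at most one, so the bias costs at most $C\eta\ell$ per round. Also $\sum x_t^T(I-W^*)x_t=(1-\gamma)L_T(S)$, with $\gamma\ge k/(2n)$. Therefore
$$(1-C\eta)\,\mathbb E\sum_t\ell_t\le\Big(1-\frac k{2n}\Big)\mathbb EL_T(S)+\frac{C\Lambda}\eta .$$
Combine this with (5). A small constant $\eta$ gives $V_{\rm exact}\le C\Lambda$, by a sensor that does not use $d$. Taking $\eta=c\alpha$ makes the coefficient of $\mathbb EL_T(S)$ at most $(1+\alpha/2)(1-k/(2n))\le1+\epsilon$, so $V_\epsilon\le C\Lambda/\alpha$. This is the upper bound of Theorem 2 for $m\le32d$.

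### C. A design for $m\ge32d$

Take $\mu=2d$, $\theta=16d/m\le1/2$, and
$$\lambda_1=C_1\Big(\frac{\theta^2}\eta+\theta\log\frac1\eta\Big),\qquad\lambda_2=4,\qquad\lambda_3=C_1\Big(\frac nm+\log\frac1\eta\Big).$$
Let $H=\{i:w_i\ge\theta\}$ and let $B$ be its complement. Split $\ell=\ell_H+\ell_B$ accordingly, so that $\ell_B\le\|x_B\|^2\le2\ell_B$.

Put $p_i=\min\{1,\,w_i/\theta+m/(4n)\}$. These sum to at most $3m/8$. Round $p$ and measure the selected coordinates, which include all of $H$. Apply Lemma 2 to $x_B$ with $\Gamma=\operatorname{diag}(p_i)_{i\in B}$ and $D=\lfloor m/2\rfloor$. At most $m$ rows are used. Since $p_i\ge w_i+m/(4n)$ on $B$,
$$\mathbb E\|(I-P_t)x\|^2\le\Big(1-\frac m{4n}\Big)\ell_B .\tag{6}$$

Set $X^{(1)}=Z$, $X^{(2)}=x_Hx_H^T$ and $X^{(3)}=x_Hz^T+zx_H^T$. Their sum has bias at most $C\eta\ell_B$ in nuclear norm. On $B$ we have $w_i\le\theta p_i$ and $p_i\ge m/(4n)$, so
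$$N_1\le\theta Q,\qquad N_3^2\le4(\ell_H+\eta)\|z\|^2\le16(\ell_H+\eta)\frac nmQ .$$
For large $C_1$, Lemma 1 applies and $\mathbb E\chi_t\le\ell_H/2+C\eta\ell_B$. Summing as before and discarding the nonnegative terms $\ell_H/2$ gives
$$(1-C\eta)\,\mathbb E\sum_t\ell_{B,t}\le\mathbb EL_T(S)+R .$$
With $\eta=c\alpha$, (6) yields $V_\epsilon\le2R$. Finally $\log(1/\eta)\le Cn/m$, so
$$R\le C\,\frac{nd}m\Big(\frac d{m\alpha}+\log\frac e\alpha\Big).$$
This completes the upper bounds. ∎

## VI. PROOFS OF THE LOWER BOUNDS

We may assume that each $A_t$ has $m$ orthonormal rows, since extra rows only help the sensor. By the usual equivalence of mixed and behavioral strategies, a sensor is described by the conditional laws $\pi_t(\cdot\mid\mathcal H_{t-1})$ of its designs.

Let $S$ be spanned by a uniformly random orthonormal frame $u_1,\dots,u_d$. It suffices to bound the average over $S$. The *payoff* of a round is
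$$\|(I-P_t)x_t\|^2-(1+\epsilon)\|(I-P_S)x_t\|^2 .$$
An *$s$-attack of value $\mathcal V>0$* for $(n,m,d)$ consists of a length $T$ and, for each sensor, a source with expected total payoff at least $\mathcal V$ in $T$ rounds. The source may depend on the frame only through $u_1,\dots,u_s$.

### A. Chaining attacks

Once some directions have been exposed, the source can force the sensor to keep spending rows on them.

**Lemma 3.** *Let $0=j_0<j_1<\dots<j_q=d$. Suppose that, for each $i<q$, the triple $(n-j_i,m-j_i,d-j_i)$ has a $(j_{i+1}-j_i)$-attack of value $\mathcal V_i$. Then $V_\epsilon\ge\frac15\sum\mathcal V_i$. If the attacks are oblivious and stay in their subspaces, the same bound holds for $V_{\rm exact}$ with oblivious sources.*

*Proof.* The source runs one stage per attack. The first stage is the first attack itself. Consider a later stage, with $j=j_i$ and an attack of length $T$ and value $\mathcal V$. Condition on the past and on $K=\operatorname{span}(u_1,\dots,u_j)$. The rest of the frame is uniform in $K^\perp$.

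Each round is independently *active* with probability $\nu\le1/2$, and the stage ends after $T$ active rounds. An inactive round sends a uniform unit vector of $K$. An active round sends $(v+\zeta)/2$, where $\zeta$ is uniform in the unit ball of $K$ and $v\in K^\perp$ is supplied by the attack.

Let $\delta_t^2=\operatorname{tr}[(I-P_t)P_K]$ and $\Delta=\mathbb E\sum_{\rm active}\delta_t$. Let $\mathcal F$ be the expected total payoff of the inactive rounds, each of which pays $\delta_t^2/j$ on average. The current coin is independent of $\delta_t$, so
$$\Delta^2\le T\,\mathbb E\sum_{\rm active}\delta_t^2=\frac{T\nu j}{1-\nu}\mathcal F\le2T\nu j\mathcal F .\tag{7}$$

Consider an active round with $\delta_t<1/2$. The row space is the orthogonal sum of $P_tK$ and its intersection with $K^\perp$. This intersection has dimension $m-j$; let $P^0$ project onto it. Since $\|P_KP_tv\|\le\delta_t$ and $P_KP_t|_K\succeq\frac34I$,
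$$\|(I-P_t)v\|^2\ge\|(I-P^0)v\|^2-2\delta_t .\tag{8}$$
The observation is equivalent, by an invertible linear map, to the pair
$$(P^0v,\ \zeta+h),\qquad h=(P_KP_t|_K)^{-1}P_KP_tv,\qquad\|h\|\le2\delta_t .$$
Two unit balls at distance $\|h\|$ share a ball of radius $1-\|h\|/2$. Hence $\zeta+h$ is within total variation $j\delta_t$ of $\zeta$.

Define a *reduced sensor* on $K^\perp$ as follows. It simulates the original sensor and generates the inactive rounds itself. In an active round it plays $P^0$ and substitutes a fresh copy of $\zeta$ for $\zeta+h$. If $\delta_t\ge1/2$, it plays a fixed subspace and passes on a zero observation. The real source takes $v$ from the attack against this reduced sensor, computing the past reduced designs from the real ones.

The real and reduced games can be coupled so that an active round separates them with probability at most $2j\delta_t$. We count $\delta_t\ge1/2$ as a separation. They therefore separate with probability at most $2j\Delta$.

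Since $\zeta$ is centered and independent, omitting it from the loss of an active round does not increase the expected payoff. After this omission, four times the total active payoff lies in $[-2T,T]$. By (8), its expectation is at least $\mathcal V-2\Delta-6jT\Delta$. Using (7), the stage pays at least
$$\mathcal F+\frac{\mathcal V}4-2jT\Delta\ge\frac{\mathcal V}4-2j^3T^3\nu\ge\frac{\mathcal V}5$$
for a small $\nu$ that does not depend on the sensor.

The total length of the stages has finite mean. Send zeros afterwards and let the horizon tend to infinity. Dominated convergence finishes the proof. ∎

### B. Streams inside the subspace

**Lemma 4.** *Repeating $x_t=u_1$ is a $1$-attack of value $(n-m)/(2m)$.*

*Proof.* For $t\le n/m$, the rows used through time $t$ lie in the span of $mt$ adaptively chosen orthonormal vectors. Given the coordinates of $u_1$ along the earlier vectors, its remaining part is rotationally invariant. By induction, each vector captures expected energy $1/n$. The total payoff is therefore at least
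$$\sum_{t=1}^{\lfloor n/m\rfloor}\Big(1-\frac{mt}n\Big)\ge\frac{n-m}{2m}.\qquad∎$$

Lemma 3 with $j_i=i$ now gives
$$V_{\rm exact}\ge\frac{n-m}{10}\sum_{j=0}^{d-1}\frac1{m-j}\ge\frac\Lambda{40},\tag{9}$$
because $1/r\ge\frac12\log\frac r{r-1}$ for $r\ge2$. This proves Theorem 1.

### C. A source that defeats the feedback

The next source plants a weak signal in isotropic noise. Before each round it moves the signal slightly, to a position that looks typical to the coming design. The sensor then cannot use its partial knowledge to learn faster.

We use three standard facts [14]:

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$.
- The distance from that vector to a set of Gaussian measure at least $1/2$ exceeds $u$ with probability at most $e^{-u^2/2}$.
- $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$.

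**Lemma 5.** *There is an absolute $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $1\le s\le d$, there is an $s$-attack of value $c\,ns^2/(\alpha m^2)$.*

*Proof.* Put $a=32\alpha$ and $T=\lceil10^{-3}ns^2/(a^2m^2)\rceil$. For small $\alpha_0$, the number $a$ is small and $n\ge1/\alpha$ is large. Using independent extra randomness, generate a standard Gaussian $G\in\mathbb R^{n\times s}$ with range $\operatorname{span}(u_1,\dots,u_s)$.

*The source.* For $A\sim\pi_t(\cdot\mid\mathcal H_{t-1})$, let $\mathcal K_t$ be the compact set of $G'\in\mathbb R^{n\times s}$ satisfying
$$\mathbb E_A\|AG'G'^TA^T-sI\|_F^2\le8sm^2,\qquad \mathbb E_A\|(I-A^TA)G'\|_F^2\ge\frac{ns}4,\qquad\|G'\|_F^2\le2ns .$$
For a standard Gaussian $G'$, the first quantity has mean $sm(m+1)$. By Markov's inequality, its condition fails with probability at most $1/4$. The other two have means $s(n-m)$ and $ns$, and variances at most $2ns$. By Chebyshev's inequality, $\mathcal K_t$ has Gaussian measure at least $1/2$ for every history.

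Let $G_t$ be a measurably chosen nearest point of $\mathcal K_t$ to $G$, and set
$$\varrho_t=\|G_t-G\|_F,\qquad\Sigma_t=(1-a)I+\frac asG_tG_t^T .$$
Draw $\tilde x_t$ from $\mathcal N(0,\Sigma_t)$ conditioned on $\|\tilde x_t\|\le2\sqrt n$, and send $x_t=\tilde x_t/(2\sqrt n)$. We have $\operatorname{tr}\Sigma_t\le(1+a)n$ and $\Sigma_t\preceq3anI$. Hence the excluded event has probability $\delta\le e^{-c/a}$.

*Information.* Without the conditioning, $A\tilde x_t$ has law $\mathcal N(0,I+\Xi)$, where
$$\Xi=\frac as(AG_tG_t^TA^T-sI)\succeq-aI .$$
Its divergence from $\mathcal N(0,I)$ is $\frac12\operatorname{tr}[\Xi-\log(I+\Xi)]\le\frac12\|\Xi\|_F^2$.

To account for the conditioning, note that any mixture $P=(1-\delta)P'+\delta P''$ and any reference law $P_0$ satisfy
$$(1-\delta)\,\mathrm{KL}(P'\|P_0)\le\mathrm{KL}(P\|P_0)+h(\delta),$$
where $h$ is the binary entropy. Here $h(\delta)\le a^2$. By the first condition defining $\mathcal K_t$, the divergence of the actual observation, averaged over $A$, is at most $10a^2m^2/s$.

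Let $\mathbb P$ be the law of $(G,\mathcal H_{t-1})$. Let $\mathbb Q$ be its law when every $A_i\tilde x_i$ is replaced by independent $\mathcal N(0,I)$ noise. For $t\le T$, the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le10(T-1)a^2m^2/s\le ns/100 .$$
Under $\mathbb Q$, the matrix $G$ is independent of $\mathcal K_t$. The second standard fact gives $\mathbb E_{\mathbb Q}e^{\varrho_t^2/4}\le2$, and the third then gives
$$\mathbb E_{\mathbb P}\varrho_t^2\le4(ns/100+\log2)\le ns/16 .\tag{10}$$

*Payoff.* By the second condition defining $\mathcal K_t$, and because the range of $G$ lies in $S$,
$$\mathbb E_A\operatorname{tr}[(I-A^TA)\Sigma_t]\ge(1-a)(n-m)+\frac{an}4,$$
$$\operatorname{tr}[(I-P_S)\Sigma_t]\le(1-a)(n-d)+\frac as\varrho_t^2 .$$
By Cauchy–Schwarz, the conditioning changes the second-moment matrix of $\tilde x_t$ by at most $Cn\sqrt\delta$ in nuclear norm. Using (10), the expected payoff of each round is at least
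$$\frac1{4n}\Big(\frac{an}4-\frac{an}8-\alpha n-Cne^{-c/a}\Big)\ge\frac a{64}.$$
Multiplying by $T$ proves the lemma. ∎

### D. A strong signal in noise

**Lemma 6.** *If $\alpha\le\alpha_0$, with $\alpha_0$ small enough, then $V_\epsilon\ge c\,\frac{nd}m\log\frac e\alpha$.*

*Proof.* Let $S$ be spanned by independent standard Gaussian vectors $g_1,\dots,g_d$. First consider the unbounded stream $\tilde x_t=g_{i_t}+\xi_t$, where the $i_t$ are uniform on $\{1,\dots,d\}$, the $\xi_t$ are $\mathcal N(0,I)$, and all are independent.

Given the history and the past indices, the stacked vector $(g_1,\dots,g_d)$ is Gaussian. Its precision matrix $\Omega$ is block diagonal, with blocks $I+\sum_{t'<t:\,i_{t'}=i}P_{t'}$. Thus $\operatorname{tr}\Omega=nd+m(t-1)$. For the projection $\Pi=I_d\otimes(I-P_t)$, Cauchy–Schwarz gives
$$\operatorname{tr}(\Pi\Omega^{-1})\ge\frac{(\operatorname{tr}\Pi)^2}{\operatorname{tr}\Omega}\ge\frac{n^2d^2}{4(nd+m(t-1))}.$$
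The expected payoff of round $t$ is at least $d^{-1}\mathbb E\operatorname{tr}(\Pi\Omega^{-1})-\alpha n$. Over $T=\lceil nd/(m\alpha)\rceil\le n^2$ rounds, this sums to at least
$$n\cdot\frac{nd}m\Big(\frac14\log\frac1\alpha-2\Big).$$

Now send $\tilde x_t/(4\sqrt n)$, replaced by zero if its norm exceeds one. Scaling divides the payoff by $16n$. Some replacement occurs with probability at most $Te^{-n}$. By Cauchy–Schwarz, replacements change the expected payoff by at most $CT^{3/2}e^{-n/2}$. This is negligible because $n\ge1/\alpha_0$. ∎

### E. The lower bound in Theorem 2

If $\alpha>\alpha_0/2$, the claim follows from $V_\epsilon\ge V_{\rm exact}$ and (9). So assume $\alpha\le\alpha_0/2$.

Put $d_i=\lfloor d/2^i\rfloor$ and $j_i=d-d_i$. Each triple $(n-j_i,m-j_i,d_i)$ with $d_i\ge1$ satisfies the standing assumptions. Its ambient dimension is at least $n/2$, so its parameter $\epsilon+k/(n-j_i)$ lies in $[\alpha,2\alpha]$. Apply Lemma 5 with $s=\lceil d_i/2\rceil$, and then Lemma 3:
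$$V_\epsilon\ge\frac{cn}\alpha\sum_i\Big(\frac{d_i}{d_i+k}\Big)^2\ge c\,\Lambda\frac d{m\alpha}.$$
For the last inequality, the term $i=0$ suffices when $d\le k$. When $d>k$, there are $1+\lfloor\log_2(d/k)\rfloor$ terms of size at least $1/4$.

If $m\le2d$, then $\log(e/\alpha)\le1/\alpha\le2d/(m\alpha)$, and we are done. If $m>2d$, then $\Lambda\le2nd/m$, and Lemma 6 supplies the logarithmic term. ∎

### F. Proof of Proposition 1

Let $\phi_t=\|P_SU_t\|_F^2$, $\Delta=\phi_{t+1}-\phi_t$ and $\kappa=k/(n-d)\le1/2$. Since $r\perp p$,
$$\Delta=\frac{\|P_S(p+r)\|^2}{\|p+r\|^2}-\frac{\|P_Sp\|^2}{\|p\|^2}\le\frac{2p^TP_Sr+\|r\|^2}{\|p\|^2},\qquad|\Delta|\le\min\Big\{1,\frac{\|r\|}{\|p\|}\Big\}.$$
Given $U_t$ and $x_t$, Gaussian moments give $\mathbb Er=\kappa(x_t-p)$ and $\mathbb E\|r\|^2\le2\kappa$.

Suppose $\phi_t\ge d/2$. Then $q\ge d/3$ of the squared principal cosines are at least $1/4$. The inverse moment of a beta variable gives $\mathbb E\|p\|^{-2}\le4(d-2)/(q-2)\le20$. Hence $\mathbb E\Delta\le C\kappa$ and $\mathbb E\Delta^2\le C\kappa$.

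Put $\psi_t=(\phi_t-0.6d)_+^2$. We have $\psi_{t+1}-\psi_t\le2\sqrt{\psi_t}\,\Delta+\Delta^2$, and $\psi_{t+1}=0$ whenever $\phi_t<d/2$. So the conditional expected increment of $\psi_t$ is always at most $Cd\kappa$.

The initial value of $\phi$ has mean $d^2/n\le d/2$. Thus $\psi$ starts at zero with probability at least $1/6$. Conditional on this event, Markov's inequality gives $\mathbb P(\phi_t<0.8d)\ge1/2$ in each of the first $\lceil cd/\kappa\rceil$ rounds. A round with $\phi_t<0.8d$ misses expected energy $(1-\kappa)(1-\phi_t/d)\ge1/10$. Summing over these rounds proves the claim. ∎

## VII. DISCUSSION AND CONCLUSION

Measured by missed energy, the dependence of Adaptive GROUSE on $d/(m-d)$ can be reduced to a logarithm, and no sensor does better in the worst case. The same spare measurements keep the excess loss bounded on arbitrary bounded streams. At $m=d+1$, removing the subspace assumption raises the optimum from order $n\log(d+1)$ to order $n^2\log(d+1)$.

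Two questions remain. The source of Lemma 5 reacts to past designs, and we do not know the order of $V_0$ for oblivious sources. Also, our sensors store an $n\times n$ matrix, while GROUSE stores an $n\times d$ basis. It is open whether the same guarantees are possible with the smaller memory.
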